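\documentclass{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\defined}[1]{\textbf{\emph{#1}}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\menu}{menu}

\title{Attaining Risk-Dominant Equilibria\\ Using Menus of Control Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner can attain an equilibrium by controlling some players, so that the
equilibrium strategies become best responses for the rest. In the worst case,
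she has to control all the players but one. We ask what the dominance
properties of the equilibrium guarantee in an arbitrary finite game: what
share of the players can be left alone, and how many control sets must be
prepared so that every player is left out of one of them. Call an equilibrium
$1$-out-of-$m$ dominant if, given any $m$ profiles in which each opponent
complies at least once, complying is a best response to one of them. For
$m=2$, this is ordinal generalised risk dominance. We prove a sharp threshold.
For $m\geq 3$, three control sets suffice from any starting profile, whatever
the order of the reactions, and so does controlling two thirds of the total
weight of the players. Both bounds are tight. For $m=2$, no fixed number of
sets suffices. Namely, for every $k$ there is a two-strategy supermodular game
in which any $k$ control sets of the risk-dominant equilibrium share a player,
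although some lottery over control sets uses each player with arbitrarily
small probability. In combinatorial terms, the theorem that digraphs have
majority $4$-colourings fails, for every number of colours, once majorities
are replaced by arbitrary intersecting families.
\end{abstract}

\section{Introduction}

An interaction often has several stable states, and a society need not settle
in the one we prefer. Firms may keep to an inferior standard, or officials to
a corrupt practice, since each of them expects the others to do so. Polevoy
and Schweichhart~\cite{PS23} suggest moving such a society by means of a
\emph{direct control set}. This is a group of players who are made to play the
desired equilibrium, after which complying is a best response for everyone
else. They show that a smallest such set is very hard to approximate, and that
it can contain all the players but one. They ask which equilibria possess
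direct control sets of a given size.

We look for guarantees that follow from the incentives of each player
separately, and therefore hold however the players are connected. The first
guarantee a planner wants concerns the cost: a fixed share of the players
should be left alone. The second concerns whom she relies on. A player may
refuse to be controlled, or the burden may have to rotate between repeated
interventions. She then needs a short \emph{menu} of control sets, such that
every player is left out of at least one of them. A menu of $k$ sets also
bounds the cost, since for any weights, one of its sets has at most a $1-1/k$
fraction of the total weight.

The natural condition to try is risk dominance~\cite{HS88}, which
P\k{e}ski~\cite{Peski10} extended to arbitrary games. It requires that
whenever each opponent complies in at least one of two profiles, complying is
a best response to one of them. Network coordination games suggest that this
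condition should do. There, a menu is a majority colouring of the network, so
two sets suffice in undirected networks~\cite{Lovasz66} and four suffice in
directed ones~\cite{KOSZW17}.

Our main result is that it does not do, while the same condition with three
profiles instead of two does. Calling the condition with $m$ profiles
$1$-out-of-$m$ dominance, we obtain the following worst-case values over all
finite games, starting profiles and weights.
\begin{center}
\begin{tabular}{l|c|c}
Desired equilibrium & Shortest menu & Share of weight to control\\
\hline
any Nash equilibrium~\cite{PS23} & unbounded & arbitrarily close to $1$\\
$1$-out-of-$2$ (risk) dominant & unbounded & between $2/3$ and $3/4$\\
$1$-out-of-$m$ dominant, $m\geq3$ & $3$ & $2/3$\\
\end{tabular}
\end{center}
The upper bounds hold for order-independent control sets, which are intractable
even to verify in general~\cite{PS23}, and they assume neither monotonicity
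nor a potential. The unboundedness in the middle row holds already in
supermodular games with two strategies per player. It persists if we allow any
fixed number of rounds of best responses, and require cheap control sets to
exist for all weights.

We present the model and the basic bounds in Section~\ref{Sec:model}, and
discuss earlier work in Section~\ref{Sec:rel}. We prove the last row of the
table in Section~\ref{Sec:upper}, where we also provide a polynomial algorithm
for player-wise monotonic games. Section~\ref{Sec:lower} proves the main
theorem. Section~\ref{Sec:classes} treats potential games and coordination
games on digraphs.

We thus determine for which $m$ the $1$-out-of-$m$ dominance of an equilibrium
guarantees a menu whose length is independent of the game.

\section{Model}\label{Sec:model}

Let $G=(N,S=S_1\times\ldots\times S_n,(u_i)_{i\in N})$ be a finite strategic
form game with players $N=[n]=\set{1,\ldots,n}$. We are given a starting
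profile $s\in S$, a desired pure Nash equilibrium $d\in S$ and weights
$w\colon N\to\mathbb{R}_+$. Player $i$ \defined{complies} when she plays
$d_i$. The following notions come from~\cite{PS23}.

\begin{defin}
A set $A\subseteq N$ is a \defined{direct control set} if for every
$i\notin A$, strategy $d_i$ is a best response to the profile
$(d_A,s_{N\setminus A})$. It is \defined{order-independent} if all its
supersets are direct control sets too.
\end{defin}

Order-independence means that no player loses her incentive when some of the
others react before her. We study collections of control sets that together
spare everyone.

\begin{defin}
A \defined{menu} is a list of direct control sets with no player common to all
of them. We denote the length of a shortest menu by $\menu(G,s,d)$.
\end{defin}

Since $d$ is an equilibrium, the sets $N\setminus\set{i}$ form a menu, so
$\menu(G,s,d)\leq n$. Equality holds in the games of~\cite{PS23} where every
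direct control set has at least $n-1$ players. We next grade the strength of
the incentive to comply.

\begin{defin}
Let $1\leq a\leq m$. Profile $d$ is \defined{$a$-out-of-$m$ dominant} if the
following holds for every player $i$. Given any subprofiles
$x^1,\ldots,x^m\in S_{-i}$, not necessarily distinct, such that each
$j\neq i$ complies in at least $a$ of them, $d_i$ is a best response to at
least one of them. We call a $1$-out-of-$2$ dominant profile
\defined{risk-dominant}.
\end{defin}

Being $1$-out-of-$1$ dominant means being a Nash equilibrium, and
$1$-out-of-$2$ dominance is the ordinal generalised risk dominance
of~\cite{Peski10}. Repeating a subprofile shows that $1$-out-of-$(m+1)$
dominance implies $1$-out-of-$m$ dominance.

\begin{example}\label{ex:threshold}
Suppose each player assigns nonnegative importances to the others, and
complying is her best response whenever the compliers hold at least a $p$
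fraction of the total importance. By averaging over the $m$ subprofiles, $d$
is $a$-out-of-$m$ dominant whenever $p\leq a/m$. Our definition is thus an
ordinal relative of $p$-dominance~\cite{MRS95}, which does not assume that
influences add up.
\end{example}

\subsection{Basic Properties}\label{Sec:basic}

Each player belongs to at most $k-1$ sets of a menu of length $k$. Summing the
weights of these sets yields the following.

\begin{observation}\label{obs:weight}
Every menu of length $k$ contains a set of weight at most $(1-1/k)\,w(N)$.
\end{observation}

We now describe control sets combinatorially.

\begin{defin}
A \defined{system} on a finite set $V$ assigns to each $v\in V$ a family
$\calF_v$ of subsets of $V\setminus\set{v}$. A set $X\subseteq V$ is
\defined{free} if there are no $v\in X$ and $B\in\calF_v$ with $B\subseteq X$.
The system is \defined{$q$-colourable} if $V$ is a union of $q$ free sets.
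\end{defin}

Subsets of free sets are free, so these $q$ sets can be taken disjoint. In a
game, we say that a coalition $B\subseteq N\setminus\set{i}$ \defined{deters}
player $i$ if $d_i$ is not a best response to $(s_B,d_{N\setminus B})$. The
deterring coalitions form a system on $N$.

\begin{lemma}\label{lem:deter}
Consider the system of deterring coalitions.
\begin{enumerate}
\item A set $X$ is free if and only if $N\setminus X$ is an order-independent
direct control set.
\item If $d$ is $(m-r)$-out-of-$m$ dominant, then among any $m$ coalitions that
deter the same player, not necessarily distinct, some $r+1$ have a common
member.
\end{enumerate}
\end{lemma}
\begin{proof}
Both sides of the first statement say that there are no $X'\subseteq X$ and
$i\in X'$ such that $X'\setminus\set{i}$ deters $i$.

For the second statement, let $B_1,\ldots,B_m$ deter $i$. If every player
belonged to at most $r$ of them, then every player would comply in at least
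$m-r$ of the profiles $(s_{B_l},d_{N\setminus B_l})$. Dominance would then
make $d_i$ a best response to one of these profiles, a contradiction.
\end{proof}

In particular, under risk dominance, any two coalitions that deter the same
player intersect. This alone allows sparing a quarter of the players.

\begin{proposition}\label{prop:quarter}
If $d$ is risk-dominant, then for any $s$ and $w$ there exists an
order-independent direct control set of weight at most $\frac34w(N)$.
Additionally, $\menu(G,s,d)\leq\lfloor\log_{4/3}n\rfloor+1$.
\end{proposition}
\begin{proof}
Let $R\subseteq N$ be uniformly random, and let $X$ consist of the players
$i\in R$ such that no subset of $R$ deters $i$. Then $X$ is free. Conditioned
on $i\in R$, the sets $R\setminus\set{i}$ and $N\setminus R$ are disjoint and
identically distributed. At most one of them contains a coalition deterring
$i$, so $\Pr[i\in X]\geq\frac14$. Hence, the expected weight of $N\setminus X$
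is at most $\frac34w(N)$. Finally, $k$ independent copies of $X$ cover $N$
with positive probability once $n(3/4)^k<1$.
\end{proof}

\subsection{Several Rounds}

A patient planner may let the reactions spread over time.

\begin{defin}
A set $A$ is a \defined{$t$-round control set} if there is a chain
$A=A_0\subseteq A_1\subseteq\ldots\subseteq A_t=N$ such that for all
$l\in[t]$ and $i\in A_l\setminus A_{l-1}$, strategy $d_i$ is a best response
to $(d_{A_{l-1}},s_{N\setminus A_{l-1}})$.
\end{defin}

The $1$-round control sets are exactly the direct ones. When the number of
rounds may grow with the game, risk dominance provides two sets that together
spare everyone.

\begin{proposition}\label{prop:rounds}
If $d$ is risk-dominant, then for any $s$, the players can be partitioned into
two $n$-round control sets.
\end{proposition}
\begin{proof}
Let $A$ consist of the players $i$ who are deterred by some subset of
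$\set{i+1,\ldots,n}$. If we control $A$, the other players can comply one by
one, in increasing order. No $i\in A$ is deterred by a subset of
$\set{1,\ldots,i-1}$, since the coalitions deterring her intersect. Thus, if
we control $N\setminus A$, the players of $A$ can comply one by one, in
decreasing order.
\end{proof}

We will see that no fixed number of rounds has this effect.

\section{Related Work}\label{Sec:rel}

Direct control sets and their order-independent variant are due to Polevoy and
Schweichhart~\cite{PS23}, who concentrate on computing a lightest set in a
given game. Como, Durand and Fagnani~\cite{CDF20} study control with
unlimited rounds in supermodular games. For threshold networks, Ackerman,
Ben-Zwi and Wolfovitz~\cite{ABW10} obtain such control sets from an ordering of
the players, and Proposition~\ref{prop:rounds} uses their idea.
P\k{e}ski~\cite{Peski10} introduced generalised risk dominance as a sufficient
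condition for stochastic stability, where the society moves by mistakes rather
than by design.

The closest results concern \emph{majority colourings} of digraphs, where each
vertex shares its colour with at most half of its out-neighbours. Kreutzer et
al.~\cite{KOSZW17} prove that four colours suffice, and conjecture that three
do. Anholcer, Bosek and Grytczuk~\cite{ABG17} prove that three colours suffice
if a half is relaxed to two thirds. Gir\~ao, Kittipassorn and
Popielarz~\cite{GKP17} and Knox and \v{S}\'amal~\cite{KS18} show that $2k$
colours suffice for the fraction $1/k$. All these results count neighbours.
Our Theorem~\ref{the:upper} adapts the forward and backward passes
of~\cite{KOSZW17,ABG17}, replacing the counting by an intersection property.

Proposition~\ref{prop:quarter} uses the sampling and deletion argument
of~\cite{KOSZW17}. For majorities in digraphs, Anastos et al.~\cite{ALSS21}
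refine that argument, and Ben-Ameur and Maddaloni~\cite{BM26} spare each vertex
with probability $140/523$ instead of $1/4$.

A system can also be viewed as a hypergraph, with an edge $B\cup\set{v}$ for
each $B\in\calF_v$, whose head is $v$ and whose tail is $B$. Two edges can meet
in a single vertex in three ways: tail to tail, head to tail, and head to head.
For tails of size at least two, Szab\'o~\cite{Szabo25} proves that forbidding
the first way makes the hypergraph $2$-colourable, and forbidding the second
makes it $3$-colourable. Forbidding the third corresponds to risk dominance,
and he proves that it yields $4$-colourability when all the tails have size
exactly two. Theorem~\ref{the:system} shows that no bound holds for tails of
arbitrary size.

Our construction resembles a winning strategy in a hat guessing
game~\cite{BHKL08}, with the additional demand that a player consult only the
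set of those wearing the colour she guesses. Two of its steps pick an element
of the same colour from each of many disjoint copies, as in Zykov's
construction of triangle-free graphs of large chromatic
number~\cite{Zykov49}.

\section{Control Sets vs Dominance}\label{Sec:upper}

Intuitively, the more the coalitions deterring a player overlap, the easier it
is to break all of them. The next theorem makes this precise.

\begin{theorem}\label{the:upper}
Let $r<m\leq r^2$, and let $d$ be $(m-r)$-out-of-$m$ dominant in a finite
game. Then, for any starting profile, there exist $m$ order-independent direct
control sets such that every player is left out of exactly one of them.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:deter}, it suffices to colour the players with $m$ colours so
that every colour class is free. Partition the colours into at most $r$
nonempty \emph{palettes}, each of size at most $r$. We first assign palettes to
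the players in increasing order, and then colours in decreasing order.

Suppose the players before $i$ have received palettes, and let $E_i(P)$ be the
set of those who received palette $P$. Call $P$ \emph{unsafe} for $i$ if there
exists a map $y\colon\set{i+1,\ldots,n}\to P$ such that for every $c\in P$, the
set $E_i(P)\cup y^{-1}(c)$ contains a coalition $B_c$ that deters $i$.

Assume that all the palettes are unsafe. Fixing one such map per palette, we
obtain $m$ deterring coalitions $B_c$, one for each colour. A player $j<i$ can
belong to $B_c$ only if $c$ is in her palette. A player $j>i$ belongs to at
most one $B_c$ per palette. Thus, every player belongs to at most $r$ of these
coalitions, contradicting Lemma~\ref{lem:deter}. Therefore, some palette is
safe, and we assign it to $i$.

In the second pass, suppose the players after $i$ have received colours, and
let $P$ be the palette of $i$. For $j>i$, let $y(j)$ be the colour of $j$ if it
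lies in $P$, and any colour of $P$ otherwise. Since $P$ is safe, there exists
$c\in P$ such that $E_i(P)\cup y^{-1}(c)$ contains no coalition deterring $i$.
Give $i$ this colour. Every other player who ends up with colour $c$ belongs to
$E_i(P)\cup y^{-1}(c)$, so all the colour classes are free.
\end{proof}

The case $r=2$, $m=3$ gives exact bounds.

\begin{corollary}\label{cor:three}
Let $d$ be $1$-out-of-$m$ dominant in a finite game, for some $m\geq3$. Then,
for any $s$ and $w$, there exists a menu of three order-independent direct
control sets, one of which weighs at most $\frac23w(N)$. For every $m\geq3$,
neither $3$ nor $\frac23$ can be decreased, even without requiring
order-independence.
\end{corollary}
\begin{proof}
Profile $d$ is $1$-out-of-$3$ dominant, so Theorem~\ref{the:upper} and
Observation~\ref{obs:weight} apply.

For tightness, arrange three unit-weight players with strategies $\set{0,1}$
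on a directed cycle. A player obtains $1$ if she matches her successor and $0$
otherwise. Let $s=(0,0,0)$ and $d=(1,1,1)$. Then $d$ is $1$-out-of-$m$
dominant for every $m$, because the successor complies in one of the $m$
subprofiles. Among any two players, one is the successor of the other, so a
direct control set leaves out at most one player.
\end{proof}

\subsection{A Monotonicity-Based Algorithm}

The \defined{player-wise monotonicity} of~\cite{PS23} says, in our terms, that
if $B$ deters $i$, then so does every $B'$ with
$B\subseteq B'\subseteq N\setminus\set{i}$. Under this assumption,
Algorithm~\ref{alg:menu} implements the above proof for the palettes $\set{1}$
and $\set{2,3}$.

\begin{algorithm}[ht]
\caption{\textbf{ThreeSets}$(G,s,d)$}\label{alg:menu}
$Y\leftarrow\emptyset$, $X\leftarrow\emptyset$\;
\For{$i=1,\ldots,n$}{
  \lIf{$N\setminus(Y\cup\set{i})$ deters $i$}{$Y\leftarrow Y\cup\set{i}$}
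}
\For{$i\in Y$, in decreasing order}{
  \lIf{$\set{j\in Y:j<i}\cup X$ does not deter $i$}{$X\leftarrow X\cup\set{i}$}
}
\Return{the complements of $N\setminus Y$, of $X$ and of $Y\setminus X$}\;
\end{algorithm}

\begin{proposition}
Assume player-wise monotonicity and $1$-out-of-$3$ dominance. Then
Algorithm~\ref{alg:menu} returns a menu of three order-independent direct
control sets, using at most $2\sum_i\abs{S_i}$ evaluations of the utilities.
\end{proposition}
\begin{proof}
Each player $i$ is tested at most twice, and a test takes $\abs{S_i}$
evaluations. The tests and monotonicity imply that $N\setminus Y$ and $X$ are
free. Now, let $i\in Y\setminus X$ and $E=\set{j\in Y:j<i}$. Player $i$ is
deterred both by $N\setminus(E\cup\set{i})$ and by $E\cup\set{j\in X:j>i}$.
These two coalitions intersect only within $X$, so by Lemma~\ref{lem:deter},
every coalition deterring $i$ meets $X$. Hence, $Y\setminus X$ is free too.
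\end{proof}

\section{Risk Dominance Does Not Bound the Menu}\label{Sec:lower}

We now prove the main theorem. A game with strategies $\set{0,1}$ is
\defined{supermodular} if each player's gain from playing $1$ rather than $0$
is nondecreasing in the strategies of the others.

\begin{theorem}\label{the:main}
For any integers $k,t\geq1$ and any $\epsilon\in(0,1)$, there exists a finite
supermodular game with strategies $\set{0,1}$ and strict Nash equilibria
$s=(0,\ldots,0)$ and $d=(1,\ldots,1)$, such that:
\begin{enumerate}
\item Equilibrium $d$ is risk-dominant and gives every player her highest
possible utility.
\item Some lottery over order-independent direct control sets controls each
player with probability at most $\epsilon$. In particular, for any weights
there is such a set of weight at most $\epsilon\,w(N)$.
\item Any $k$ direct control sets have a common player. The same holds for any
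$k$ sets that are $t$-round control sets.
\end{enumerate}
\end{theorem}

Call a system \defined{intersecting} if every family $\calF_v$ is nonempty and
any two of its members, not necessarily distinct, intersect. The core of
Theorem~\ref{the:main} is the following statement.

\begin{theorem}\label{the:system}
For every $q\geq1$, there exists a finite intersecting system that is not
$q$-colourable.
\end{theorem}

We restate this theorem in Section~\ref{Sec:rules}, prove it in
Section~\ref{Sec:clashes}, and construct the games in
Section~\ref{Sec:games}.

\subsection{Marking Rules}\label{Sec:rules}

Instead of choosing the families, we choose for every colouring some elements
that will object to their colour class.

\begin{defin}
A \defined{$q$-rule} on a finite set $V$ assigns to every colouring
$x\in[q]^V$ a set $g(x)\subseteq V$ of \defined{marked} elements. The rule is
\defined{total} if $g(x)\neq\emptyset$ for all $x$.

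Given two colourings $x$ and $y$, possibly equal, the \defined{pattern} of an
element $u$ is the pair $(x_u,y_u)$. A \defined{clash} of $g$ is a triple
$(x,y,v)$ such that $v\in g(x)\cap g(y)$ and no other element has the pattern
of $v$. The \defined{rank} of the clash is the number of distinct patterns on
$V$. A rule is \defined{$\ell$-good} if all its clashes have rank at least
$\ell$.
\end{defin}

\begin{lemma}\label{lem:rule_system}
If there is a total $q$-rule without clashes, then there is an intersecting
system that is not $q$-colourable.
\end{lemma}
\begin{proof}
Let $g$ be such a rule on $V$. For every $x$ and every $v\in g(x)$, put
$\set{u\neq v:x_u=x_v}$ into $\calF_v$. Then in every colouring, the class of
a marked element is not free. If $v\in g(x)\cap g(y)$, then $(x,y,v)$ is not a
clash, so some $u\neq v$ satisfies $x_u=x_v$ and $y_u=y_v$. Thus, any two
members of $\calF_v$ intersect. In particular, they are nonempty and
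$\abs{V}\geq2$. Adding $V\setminus\set{v}$ to each $\calF_v$ makes all the
families nonempty and preserves both properties.
\end{proof}

There are only $q^2$ patterns, so a $(q^2+1)$-good rule has no clashes. We
start from a trivial rule and raise the ranks of its clashes step by step. Each
step removes all the existing clashes by adding elements. The added elements
may clash too, but their clashes have a higher rank.

\subsection{Removing Clashes}\label{Sec:clashes}

\begin{lemma}\label{lem:step}
Let $q\geq2$ and $\ell\geq1$. Suppose that $\alpha$ is a total $(q-1)$-rule
without clashes on a set $T$, and that $\beta$ is a total $\ell$-good $q$-rule
on a set $H$. Then there exists a total $(\ell+1)$-good $q$-rule on some finite
set.
\end{lemma}

The idea is to attach a gadget to each clash of $\beta$. Given two colourings,
the gadget either repeats the pattern of the clashing element, or marks one of
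its own elements, in which case no element of $H$ needs to be marked. We build
this gadget from another copy of $\beta$, whose clashes need gadgets as well.
Every level of this recursion brings in one more colouring, and once there are
enough colourings, $\alpha$ provides a gadget directly.

\begin{proof}
Let $\sigma=((c_1,e_1),\ldots,(c_p,e_p))$ be a sequence of $p\geq0$ patterns.
We say that a tuple $(y^0,\ldots,y^p)$ of $q$-colourings of a set $U$
\emph{avoids $\sigma$} if
\[
(y^0_u,y^j_u)\neq(c_j,e_j)\qquad\text{for all }u\in U\text{ and }j\in[p].
\]
A \emph{$\sigma$-gadget} is a finite set $U$ with $q$-rules $g_0,\ldots,g_p$ on
$U$, not necessarily total, such that:
\begin{itemize}
\item[(G1)] Each $g_j$ is $(\ell+1)$-good.
\item[(G2)] If $(y^0,\ldots,y^p)$ avoids $\sigma$, then $g_j(y^j)\neq\emptyset$
for some $j\in\set{0,\ldots,p}$.
\end{itemize}
For the empty sequence, (G2) says that $g_0$ is total, so this gadget proves
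the lemma. Let $K=q\abs{T}^{\abs{T}}$. We construct gadgets for all the
sequences of length $p$, by downward induction on $p=K,\ldots,0$.

\medskip\noindent\textbf{The basis, $p=K$.}
Some colour $c$ equals $c_j$ for at least $\abs{T}^{\abs{T}}$ indices $j$. We
can therefore assign to the maps $\varphi\colon T\to T$ distinct indices
$j(\varphi)$, such that $c_{j(\varphi)}=c$.

Let $U=T\times T$. We identify each row $\set{i}\times T$ with $T$ by the
second coordinate, and each graph $\Gamma_\varphi=\set{(i,\varphi(i)):i\in T}$
with $T$ by the first coordinate. For a colour $e$, let $\alpha_e$ be the rule
$\alpha$ with its colours renamed to $[q]\setminus\set{e}$ by a fixed
bijection. Define the rules as follows.
\begin{itemize}
\item Rule $g_0$ applies $\alpha_c$ to every row where colour $c$ is absent,
and marks nothing in the other rows.
\item For $j=j(\varphi)$, rule $g_j$ applies $\alpha_{e_j}$ to
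$\Gamma_\varphi$ if colour $e_j$ is absent from $\Gamma_\varphi$, and marks
nothing otherwise.
\item The remaining rules never mark anything.
\end{itemize}
A clash of one of these rules would restrict to a clash of a renamed $\alpha$
on the row or graph concerned. Thus, there are no clashes, and (G1) holds.

For (G2), let $(y^0,\ldots,y^K)$ avoid $\sigma$, and assume that
$g_0(y^0)=\emptyset$. Since $\alpha$ is total, every row has an element of
colour $c$ in $y^0$. Hence, $y^0$ is identically $c$ on some $\Gamma_\varphi$.
Let $j=j(\varphi)$. As the tuple avoids $\sigma$, colour $e_j$ is absent from
$\Gamma_\varphi$ in $y^j$, and so $g_j(y^j)\neq\emptyset$.

\medskip\noindent\textbf{The step, $p<K$.}
For every clash $\gamma=(z,z',h)$ of $\beta$, let $\sigma_\gamma$ be $\sigma$
followed by the pattern $(z_h,z'_h)$. By the induction hypothesis, there is a
$\sigma_\gamma$-gadget $U_\gamma$, with rules
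$g^\gamma_0,\ldots,g^\gamma_{p+1}$. Let $U$ be the disjoint union of $H$ and
all the sets $U_\gamma$. For a colouring $y$ of $U$, we abbreviate
$g^\gamma_j(y|_{U_\gamma})$ to $g^\gamma_j(y)$. Define
\begin{align*}
g_j(y)&=\bigcup_{\gamma}g^\gamma_j(y)\qquad\text{for }j\in[p],\\
I(y)&=\bigcup_{\substack{\gamma=(z,z',h)\\ z=y|_H}}g^\gamma_0(y)\;\cup
\bigcup_{\substack{\gamma=(z,z',h)\\ z'=y|_H}}g^\gamma_{p+1}(y).
\end{align*}
Call $y$ \emph{quiet} if $I(y)=\emptyset$ and there exist colourings
$y^1,\ldots,y^p$ of $U$ such that $(y,y^1,\ldots,y^p)$ avoids $\sigma$ and
$g_j(y^j)=\emptyset$ for all $j\in[p]$. Finally, let
\[
g_0(y)=
\begin{cases}
\beta(y|_H)&\text{if }y\text{ is quiet},\\
I(y)&\text{otherwise.}
\end{cases}
\]

To verify (G2), let $(y^0,\ldots,y^p)$ avoid $\sigma$, and assume that
$g_j(y^j)=\emptyset$ for all $j\in[p]$. If $I(y^0)\neq\emptyset$, then
$g_0(y^0)=I(y^0)$. Otherwise, $y^0$ is quiet and $g_0(y^0)=\beta(y^0|_H)$. In
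both cases, $g_0(y^0)\neq\emptyset$.

We now verify (G1). A clash $(x,y,v)$ of $g_j$ with $j\in[p]$ has
$v\in U_\gamma$ for some $\gamma$, and restricts to a clash of $g^\gamma_j$. It
thus has at least $\ell+1$ patterns already on $U_\gamma$. It remains to
consider a clash $(x,y,v)$ of $g_0$. There are two cases.

\smallskip\noindent\emph{Case 1: $v\in U_\gamma$, where $\gamma=(z,z',h)$.}
Then $v\in I(x)\cap I(y)$. In each of the two colourings, $v$ is marked either
by $g^\gamma_0$, the restriction to $H$ being $z$, or by $g^\gamma_{p+1}$, the
restriction to $H$ being $z'$. If the same rule marks $v$ in both colourings,
then the clash restricts to a clash of that rule, so its rank is at least
$\ell+1$. Otherwise, we may assume that $x|_H=z$ and $y|_H=z'$, since
exchanging $x$ and $y$ preserves the rank. As $\gamma$ is a clash of $\beta$,
at least $\ell$ patterns appear on $H$. The pattern of $v$ appears nowhere
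else, and $v\notin H$, so the rank is again at least $\ell+1$.

\smallskip\noindent\emph{Case 2: $v\in H$.}
We show that this is impossible. Both $x$ and $y$ must be quiet, and
$\gamma=(x|_H,y|_H,v)$ is a clash of $\beta$. Let $x^1,\ldots,x^p$ witness that
$x$ is quiet, and consider the restriction of
\[
(x,x^1,\ldots,x^p,y)
\]
to $U_\gamma$. This tuple avoids $\sigma_\gamma$. Indeed, the first $p$
conditions hold by the choice of the witnesses, and the last one holds since no
element besides $v$ has the pattern $(x_v,y_v)$. However,
\[
g^\gamma_0(x)\subseteq I(x)=\emptyset,\qquad
g^\gamma_{p+1}(y)\subseteq I(y)=\emptyset,
\]
and $g^\gamma_j(x^j)\subseteq g_j(x^j)=\emptyset$ for all $j\in[p]$. This
contradicts (G2) for the gadget $U_\gamma$, completing the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:system}]
By Lemma~\ref{lem:rule_system}, it suffices to construct a total $q$-rule
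without clashes. We use induction on $q$. For $q=1$, take two elements and mark
one of them. For $q\geq2$, let $\alpha$ be the rule for $q-1$ colours. A single
element that is always marked constitutes a total $1$-good $q$-rule. Applying
Lemma~\ref{lem:step} for $\ell=1,\ldots,q^2$, always with the same $\alpha$, we
obtain a total $(q^2+1)$-good $q$-rule. It has no clashes.
\end{proof}

\subsection{From Systems to Games}\label{Sec:games}

To make control cheap, we first make the members of each family rare. For
$\delta\in(0,1)$, let $R_\delta$ contain each element independently with
probability $1-\delta$. Call a system \defined{$\delta$-thin} if for every $v$,
the probability that $R_\delta$ contains a member of $\calF_v$ is at most
$\delta$.

\begin{lemma}\label{lem:thin}
For all $q\geq1$ and $\delta\in(0,1)$, there exists a finite $\delta$-thin
intersecting system that is not $q$-colourable.
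\end{lemma}
\begin{proof}
We use induction on $q$. For $q=1$, take a large enough $V$, and let
$V\setminus\set{v}$ be the only member of $\calF_v$.

For $q\geq2$, take the system of Theorem~\ref{the:system}, on a set $V$. Add
$M$ disjoint copies $W_1,\ldots,W_M$ of the $\delta$-thin system for $q-1$,
whose elements keep their families. For $v\in V$, replace $\calF_v$ by
\[
\set{B\cup\set{v_1,\ldots,v_M}:B\in\calF_v,\ v_1\in W_1,\ldots,v_M\in W_M}.
\]
The resulting system is intersecting. A set containing a member of a new family
meets every copy. For $R_\delta$, the latter event has probability
$(1-\delta^{\abs{W_1}})^M$, which is at most $\delta$ for a large enough $M$.

Suppose the system is partitioned into $q$ free sets. No copy is
$(q-1)$-colourable, so each of these sets meets every copy. By the choice of
$V$, one of them also contains some $v\in V$ together with a member of its
original family. It therefore contains a member of the new family of $v$, a
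contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Let the players $N$ be the elements of the system from Lemma~\ref{lem:thin},
with $q=kt$ and $\delta=\epsilon/2$. For a profile $x$, let
$Z(x)=\set{j:x_j=0}$, and define
\begin{equation}\label{eq:util}
u_i(x)=x_i\cdot f_i(Z(x)),\quad\text{where}\quad
f_i(Z)=
\begin{cases}
-1&\text{if }B\subseteq Z\text{ for some }B\in\calF_i,\\
1&\text{otherwise.}
\end{cases}
\end{equation}
The gain $f_i(Z(x))$ does not depend on $x_i$ and is nondecreasing in the other
strategies, so the game is supermodular. The families and their members are
nonempty, so $s$ and $d$ are strict equilibria, and everyone obtains the
highest utility $1$ in $d$. If each $j\neq i$ complies in one of two
subprofiles, then the sets of those playing $0$ in them are disjoint. These
sets cannot both contain members of $\calF_i$, so $d$ is risk-dominant.

A coalition deters $i$ exactly when it contains a member of $\calF_i$. Hence,
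the game and the system have the same free sets. The set
$X=\set{i\in R_\delta:f_i(R_\delta)=1}$ is free, and each player is outside $X$
with probability at most $2\delta=\epsilon$. By Lemma~\ref{lem:deter},
$N\setminus X$ is the required lottery.

Finally, let $A$ be a $t$-round control set, with a chain
$A_0\subseteq\ldots\subseteq A_t$. For $i\in A_l\setminus A_{l-1}$, the set
$N\setminus A_{l-1}$ contains no member of $\calF_i$. Thus, each
$A_l\setminus A_{l-1}$ is free, and $N\setminus A$ is a union of $t$ free
sets. If $k$ such control sets had no common player, then $N$ would be a union
of $kt=q$ free sets, a contradiction. Direct control sets are $t$-round control
sets, so this covers them too.
\end{proof}

\begin{remark}[Number of players]\label{rem:size}
In Lemma~\ref{lem:step}, $\beta$ has at most $\abs{H}q^{2\abs{H}}$ clashes, so
the new rule has at most $\abs{T}^2\,(2\abs{H}q^{2\abs{H}})^K$ elements. This
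is at most triply exponential in $\max\set{\abs{H},\abs{T},q}$. The lemma is
applied $O(q^3)$ times, so the size of the system in Theorem~\ref{the:system}
is at most a tower of twos of height $O(q^3)$. Apply~\eqref{eq:util} directly
to that system, and recall Proposition~\ref{prop:quarter}. We obtain that the
largest value of $\menu(G,s,d)$, over risk-dominant equilibria of games with at
most $n$ players, lies between $\Omega((\log^*n)^{1/3})$ and $O(\log n)$.
\end{remark}

\section{Potential and Coordination Games}\label{Sec:classes}

We now ask whether more structure restores short menus under risk dominance.

\subsection{Potential Games}

A game is a \defined{potential game}~\cite{MS96} if there is a function
$\Phi\colon S\to\mathbb{R}$ that changes under every unilateral deviation
exactly as the deviator's utility does. A potential helps when the players have
two strategies, but not when they have three. The first part below extends the
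maximum cut argument of~\cite{Lovasz66}.

\begin{theorem}\label{the:potential}
\begin{enumerate}
\item Let $G$ be a potential game where $S_i=\set{s_i,d_i}$ and $s_i\neq d_i$
for all $i$. If $d$ is risk-dominant, then the players can be partitioned into
two direct control sets.
\item For every $k$, there exists a potential game $G$ with three strategies
per player and strict equilibria $s$ and $d$, such that $d$ is risk-dominant
and $\menu(G,s,d)>k$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, choose a set $A$ that minimises
$\Phi(d_A,s_{N\setminus A})$, and subject to this, is as small as possible. In
this profile, no player loses by switching, so $A$ is a direct control set.
Every $i\in A$ strictly gains by switching to $s_i$, since otherwise
$A\setminus\set{i}$ would be a smaller minimiser. By risk dominance, $d_i$ is
then a best response to the opposite profile $(s_A,d_{N\setminus A})$. Thus,
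$N\setminus A$ is a direct control set as well.

For the second part, take $N$, $Z$ and $f_i$ from the proof of
Theorem~\ref{the:main}, and note that $n\geq2$. Give each player the strategies
$\set{0,1,2}$ and the common utility
\[
\Phi(x)=\sum_{j:x_j=2}f_j(Z(x))-2n\abs{Z(x)}+
\begin{cases}
4n&\text{if }Z(x)=N,\\
0&\text{otherwise,}
\end{cases}
\]
which is a potential. Fix the strategies of all the players but $i$, and let
$Z$ be the set of those among them who play $0$. Compared with playing $1$,
player $i$ gains $f_i(Z)$ by playing $2$. By playing $0$, she gains $2n$ if
$Z=N\setminus\set{i}$, and at most $2(n-1)-2n<0$ otherwise.

Therefore, $s=(0,\ldots,0)$ and $d=(1,\ldots,1)$ are strict equilibria. Since
$f_i(N\setminus\set{i})=-1$, strategy $1$ is a best response exactly when $Z$
contains no member of $\calF_i$. As before, this makes $d$ risk-dominant, and
the direct control sets are those of Theorem~\ref{the:main}.
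\end{proof}

Every finite potential game is isomorphic to a congestion game~\cite{MS96}, so
the second part holds for congestion games too.

\subsection{Coordination Games}

Let the players be the vertices of a loopless digraph. Each player chooses $0$
or $1$, and her utility is the number of out-neighbours she matches. Let
$s=(0,\ldots,0)$ and $d=(1,\ldots,1)$. A coalition deters a player exactly when
it contains more than half of her out-neighbours. Therefore, $\menu(G,s,d)$ is
the least number of colours in a majority colouring of the digraph.

By Example~\ref{ex:threshold}, $d$ is both $1$-out-of-$2$ and $2$-out-of-$4$
dominant. Theorem~\ref{the:upper} with $r=2$ and $m=4$ thus recovers the bound
of four colours from~\cite{KOSZW17}. Although the two conditions express the
same threshold of one half, they behave very differently in general games. The
second always guarantees a menu of length four, while the first guarantees no
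constant bound.

In particular, the conjecture of~\cite{KOSZW17} that three colours suffice
cannot be proven using only the fact that any two strict majorities intersect.
We do not settle that conjecture here.

\section{Conclusions and Future Work}

We have asked which incentives guarantee that an equilibrium can be attained
from a short list of control sets, without relying on any single player. Under
$1$-out-of-$3$ dominance, three sets and two thirds of the weight suffice in
every finite game, and this is tight. Risk dominance still allows sparing a
quarter of the weight, but does not bound the number of sets, even in
two-strategy supermodular games with any fixed number of rounds. A planner who
knows only that the goal is risk-dominant thus has to let either the number of
sets or the number of rounds grow with the game.

Several questions remain open. The worst-case share of the weight to be
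controlled under risk dominance lies between $2/3$ and $3/4$. Showing that it
is $2/3$ would also settle the fractional majority colouring problem
of~\cite{KOSZW17}. Our games are huge, and Remark~\ref{rem:size} leaves a wide
gap in the growth of the shortest menu. Finally, for $r<m$, we have shown that
$(m-r)$-out-of-$m$ dominance bounds the menu when $m\leq r^2$. It does not when
$r=1$, since risk dominance implies $(m-1)$-out-of-$m$ dominance. We do not
know whether $m\leq r^2$ is the exact boundary, the first open case being
$3$-out-of-$5$ dominance.

\end{document}
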